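# On-line Learning of Norm-Bounded Functions on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noise-free on-line learning of classes defined by a bound on an arbitrary norm, on an arbitrary domain. For each $1\le p<2$, we determine the norms for which every such class lies in a Hilbert space ball whose worst-case sum of $p$th powers of errors is larger by only a constant factor. They are exactly the norms whose duals have cotype 2. For these norms, which include the $q$-norms for $2\le q\le\infty$, least-norm interpolation is optimal to within a constant factor, and the optimal error is given by a formula involving only covariances. For squared errors, the formula remains valid for the $q$-norms, but passing to a Hilbert ball can cost a logarithmic factor.

## 1 Introduction

Let $\mathcal F$ be a class of real functions on a set $X$. A target $f\in\mathcal F$ is learned in trials. On trial $t$ an adversary names $x_t\in X$, an algorithm $A$ predicts $\hat y_t$, and $f(x_t)$ is revealed. Let $L_p(A,\mathcal F)$ be the supremum of $\sum_{t\ge1}|\hat y_t-f(x_t)|^p$ over all targets and all finite input sequences, and let
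$$\mathrm{opt}_p(\mathcal F)=\inf_A L_p(A,\mathcal F).$$

Kimber and Long [15] studied the classes $\mathcal F_q$ of functions on $[0,1]$ with $\|f'\|_q\le1$. (Since we count the first trial, we add the condition $f(0)=0$.) They showed that interpolating with the least $\int (f')^2$ is optimal for $\mathcal F_2$ when $p=2$. They also observed that the much smaller class $\mathcal F_\infty$ is no easier to learn. Later work showed that both facts persist, up to constant factors, for smaller $p$ [13, 17]. The proofs rely on explicit constructions in dyadic intervals.

In this paper we determine how general these facts are. When is a class no easier than some Hilbert space ball containing it, and what is its optimal error in that case?

For a real normed space $W$ and a set $X\subseteq W^*$, let
$$\mathcal F(W,X)=\{x\mapsto x(u): u\in W,\ \|u\|\le1\}.$$
Up to closure, every pointwise bounded symmetric convex class has this form. We obtain $\mathcal F_q$ by taking $W=L_q[0,1]$ and letting $X$ consist of the indicators of the intervals $[0,x]$.

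A *kernel* on $X$ is a function $K(x,x')=\langle k_x,k_{x'}\rangle$, where the $k_x$ lie in a Hilbert space. Its *Hilbert ball* is
$$\mathcal B_K=\{x\mapsto\langle v,k_x\rangle:|v|\le1\}=\{f: ff^\top\preceq K\}.$$
The algorithm $\mathrm{MININT}_K$ predicts using the shortest $v$ consistent with the earlier trials. For a sequence $\sigma=(x_1,x_2,\dots)$, let $d_t(K,\sigma)$ be the distance from $k_{x_t}$ to the span of the $k_{x_s}$ with $s<t$.

Let $\mathcal C(\mathcal F)$ be the convex hull of $\{ff^\top:f\in\mathcal F\}$. Its members are the second-moment kernels of random targets. For such a kernel $G$, the number $d_t(G,\sigma)$ is the root-mean-square error of the best linear prediction of $f(x_t)$ from the earlier values. Define
$$\Gamma_p(\mathcal F)=\sup_{G\in\mathcal C(\mathcal F)}\ \sup_\sigma\ \sum_t d_t(G,\sigma)^p .$$
This quantity involves neither adaptively chosen inputs nor nonlinear predictions.

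Finally, let $T(W)$ be the least $T$ such that, for all $z_1,\dots,z_k\in W^*$,
$$\Big(\sum_i\|z_i\|^2\Big)^{1/2}\le T\,\mathbf E\Big\|\sum_i\xi_iz_i\Big\|,$$
where the $\xi_i$ are independent standard Gaussians. It is finite exactly when $W^*$ has *cotype 2*. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

Our main negative result is that for $\mathcal F=\mathcal F(W,X)$ and $1\le p\le2$,
$$\mathrm{opt}_p(\mathcal F)\ge c\,T(W)^{-p-2}\,\Gamma_p(\mathcal F).$$
Our main positive result is that for $1\le p<2$, if $\Gamma_p(\mathcal F)$ is finite, there is a kernel $K$ with $\mathcal F\subseteq\mathcal B_K$ and
$$L_p(\mathrm{MININT}_K,\mathcal B_K)\le C(2-p)^{-p/2}\,\Gamma_p(\mathcal F).$$
When $T(W)<\infty$, these bounds match up to a factor that does not depend on the domain. We also prove the converse. If, for a single $p\in[1,2)$, every class $\mathcal F(W,X)$ lies in a Hilbert ball that is harder by at most a fixed factor, then $T(W)<\infty$.

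The following spaces are known to have finite $T(W)$; see [24] for background.

- $L_q$ for $2\le q\le\infty$, with $T(W)\le\sqrt{\pi/2}$. Thus the integration that produces $\mathcal F_q$ may be replaced by any linear operator.
- Subspaces of $L_q$ for $2\le q<\infty$, with $T(W)\le C\sqrt q$. These include the Sobolev spaces $W^{k,q}$ on every open set in every dimension, and the corresponding spaces on every weighted graph.
- Hölder spaces of non-integer order on a cube, which are isomorphic to $\ell_\infty$.
- Matrices under the operator norm, uniformly in their size [25].
- Bounded analytic functions on the disc [3].

We then turn to squared errors. For $W=L_q$ with $2\le q\le\infty$, we show that $\mathrm{opt}_2$ and $\Gamma_2$ agree to within absolute constants. Passing to a Hilbert ball costs a factor $O(T(W)^4\log m)$ on a domain of $m$ points, and the logarithm is necessary. Our kernels depend on $X$ and $p$, and we do not address the time needed to find them.

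Earlier sharp results in this model concern Hilbert balls [11] or particular smoothness classes on an interval or a cube [10, 13, 15, 17, 27]. For general classes, Attias et al. [1] characterize $\mathrm{opt}_p$ by a supremum over game trees. There are also upper bounds that sum a dimension or an entropy over all scales [7, 10], but these already lose an unbounded factor for $\mathcal F_\infty$.

In models with noise, the optimality of linear methods was studied by Donoho, Liu and MacGibbon [9] and by Levy and Duchi [16]. Maurey's factorization theorem [19] uses cotype 2 to place a class in a Hilbert ball whose size is controlled by Rademacher averages. Lower bounds for those models do not apply here, because one exact label can carry arbitrarily many bits. Theorems that extract a shattered set from a large Gaussian average [20] work at a single scale, whereas we must collect errors from all scales with no loss.

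Our adversary does this using the needle decompositions of Payne and Weinberger [23] and Lovász and Simonovits [18]. In the spirit of Gromov's waist theorem [14], we show that revealing one real number uses up only one dimension of a Gaussian vector. The regularized maximum that serves as our potential is related to Nazarov's solution of the coefficient problem [21].

## 2 A negative result

For finite $X$, we may assume that $\mathcal F$ is compact, since $(1-\epsilon)\overline{\mathcal F}\subseteq\mathcal F$ and all our quantities are homogeneous.

We begin with a spectral description of $\Gamma_p$. For a finitely supported distribution $\nu$ on $X$, let $\lambda_1(G,\nu)\ge\lambda_2(G,\nu)\ge\cdots$ be the eigenvalues of the matrix $\sqrt{\nu(x)}\,G(x,x')\sqrt{\nu(x')}$, followed by zeros. Put
$$b_n(G)=\sup_\nu\sqrt{n\lambda_n(G,\nu)},\qquad N_s(G)=\sum_{n\ge1}b_n(G)^s,\qquad \Lambda_p(\mathcal F)=\sup_{G\in\mathcal C(\mathcal F)}N_p(G).$$
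For finite $X$, the first two are continuous in $G$, and the suprema are attained. Since $b_n^2/n$ is nonincreasing, for $s\le2$ we have
$$\tfrac12N_s(G)\le\sum_{n=1,2,4,\dots}n\,b_n(G)^s\le4N_s(G).\tag{1}$$

The determinant argument in the first lemma is familiar from the study of greedy algorithms [8, 26].

**Lemma 1** *Let $G(x,x')=\langle g_x,g_{x'}\rangle$ and $s\ge1$.*

*(a) For every $\sigma$, $\ \sum_td_t(G,\sigma)^s\le e^{1+s/2}N_s(G)$.*

*(b) Suppose that for each $k$, some subspace of dimension less than $k$ is within distance $\rho_k$ of every $g_x$. Then $N_s(G)\le2^{1+s/2}\sum_k\rho_k^s$.*

**Proof:** (a) Suppose that the $n$th largest of the $d_t$, call it $d_n^*$, is positive. Let $S$ be the set of points giving the $n$ largest, and let $\nu$ be uniform on $S$. Deleting the other trials can only increase these distances, so
$$(d^*_n)^{2n}\le\det G|_{S\times S}=\prod_{i\le n}n\lambda_i(G,\nu)\le\frac{n^n}{n!}\prod_{i\le n}b_i^2\le e^n\prod_{i\le n}b_i^2 .$$
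Now apply Carleman's inequality, $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$, with $a_i=b_i^s$.

(b) For every $\nu$ we have $\sum_{i\ge k}\lambda_i\le\rho_k^2$, and hence $k\lambda_{2k-1}\le\rho_k^2$. Therefore $b_{2k-1}$ and $b_{2k}$ are at most $\sqrt2\rho_k$. ∎

On a finite domain, the *greedy* sequence for $G$ chooses each $x_t$ to maximize $d_t$. For this sequence we may take $\rho_k=d_k$ in (b). Taking suprema over finite subsets of $X$ gives, for $1\le p\le2$,
$$\tfrac14\Lambda_p(\mathcal F)\le\Gamma_p(\mathcal F)\le e^2\Lambda_p(\mathcal F).\tag{2}$$

The next lemma is the needle decomposition that we need. We use two facts about a standard Gaussian vector conditioned on a convex set of positive measure. Its covariance is at most $I$ [4], and each affine function $Y$ of it satisfies $(\mathbf E|Y|)^2\ge c\,\mathbf EY^2$ [2].

**Lemma 2** *Let $\xi$ be standard Gaussian in $\mathbf R^k$, let $h$ be bounded and measurable with $\mathbf Eh(\xi)=0$, and let $\epsilon>0$. Then $\mathbf R^k$ can be partitioned, up to a null set, into finitely many convex cells such that $h$ has conditional mean zero on every cell and*
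$$\mathbf E\,\big|\xi-\mathbf E[\xi\mid\text{cell}]\big|^2\le1+\epsilon .$$

**Proof:** The case $k=1$ is trivial. Otherwise, consider the finite convex partitions on whose cells $h$ has mean zero. Choose one for which the left side is within $\eta$ of its infimum.

Fix a cell $A$. Let $a$ be the conditional mean of $\xi$ on $A$, and let $1\ge s_1\ge s_2\ge\cdots$ be the eigenvalues of its conditional covariance. On the unit circle in the plane of the first two eigenvectors, the function
$$\theta\mapsto\mathbf E\big[h(\xi)\,\mathrm{sign}\langle\xi-a,\theta\rangle\mid A\big]$$
is continuous and odd, so it vanishes at some $\theta$. Cut $A$ according to the sign of $Y=\langle\xi-a,\theta\rangle$. Both parts are convex, and $h$ has mean zero on each. Conditionally on $A$, the cut lowers the total variance by at least
$$\mathbf E\big(\mathbf E[Y\mid\mathrm{sign}\,Y]\big)^2\ge(\mathbf E|Y|)^2\ge cs_2 .$$

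Since every cell can be cut in this way, the average of $s_2$ over the cells is at most $\eta/c$. The total variance of the chosen partition is therefore at most $1+k\eta/c$. Take $\eta$ small. ∎

We now define the adversary's potential. Let $V$ be a nonempty compact convex set in a Euclidean space. Let $Z=L\xi$ be a Gaussian vector in that space, where $L$ is linear and $\|L\|^2\le w$. For a measurable $V$-valued function $\phi$ of $\xi$, put
$$\mathrm{val}(\phi)=\mathbf E\big[\langle Z,\phi\rangle-\tfrac12|\phi|^2\big],\qquad\Psi(V,Z)=\max_\phi\mathrm{val}(\phi).$$
The maximum is attained at $P_V(Z)$, the point of $V$ nearest to $Z$. Thus $\Psi(V,Z)=\mathbf E\Phi(Z)$, where $\Phi(a)=\max_{f\in V}(\langle a,f\rangle-|f|^2/2)$. The gradient of $\Phi$ is the 1-Lipschitz map $P_V$, so
$$\Phi(b)\le\Phi(a)+\langle P_V(a),b-a\rangle+\tfrac12|b-a|^2.\tag{3}$$

Fix a linear functional $\ell$, and write $V_y=\{f\in V:\ell(f)=y\}$. The next lemma says that fixing $\ell$ exactly costs little more than fixing it on average.

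**Lemma 3** *If $y=\mathbf E\,\ell(\phi)$, then $V_y$ is nonempty and $\Psi(V_y,Z)\ge\mathrm{val}(\phi)-w/2$.*

**Proof:** Apply Lemma 2 to $h=\ell(\phi)-y$. Let $\phi'$ and $Z'$ be the conditional means of $\phi$ and $Z$ given the cell. By convexity, $\phi'$ takes values in $V_y$. By the orthogonality of conditional expectation,
$$\mathrm{val}(\phi)-\mathrm{val}(\phi')=\mathbf E\big[\langle Z-Z',\phi-\phi'\rangle-\tfrac12|\phi-\phi'|^2\big]\le\tfrac12\mathbf E|Z-Z'|^2\le\tfrac12w(1+\epsilon).$$
Let $\epsilon\to0$. ∎

From this we obtain two well-separated answers, both of which the adversary can afford.

**Lemma 4** *Let $\gamma=\langle\xi,\theta\rangle$ for a unit vector $\theta$, and suppose $\mathbf E[\gamma\,\ell(P_V(Z))]\ge\delta>0$. Then there are $y_0,y_1$ with $|y_0-y_1|\ge\delta/3$ such that, for $i=0,1$, the set $V_{y_i}$ is nonempty and*
$$\Psi(V_{y_i},Z)\ge\Psi(V,Z)-3w/2 .$$

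**Proof:** Write $Z=\gamma z+Y$, where $z=L\theta$ and $Y$ is independent of $\gamma$. Since $|z|^2\le w$, (3) gives
$$\mathbf E\Phi(Y)\ge\Psi(V,Z)-w/2.$$
For real $s$, let $\phi_s=P_V(sz+Y)$. This is independent of $\gamma$, so (3) also gives
$$\mathrm{val}(\phi_s)=\mathbf E\big[\Phi(sz+Y)-\langle\phi_s,sz\rangle\big]\ge\mathbf E\Phi(Y)-ws^2/2 .$$

Let $m(s)=\mathbf E\,\ell(\phi_s)$. The hypothesis says that $\mathbf E[\gamma(m(\gamma)-m(0))]\ge\delta$. Since $\mathbf E|\gamma|+\mathbf E|\gamma|^3<3$, there is an $s$ with
$$|m(s)-m(0)|\ge(\delta/3)\max(1,s^2).$$
Put $\alpha=1/\max(1,s^2)$ and $\phi=(1-\alpha)\phi_0+\alpha\phi_s$. As val is concave, both $\phi_0$ and $\phi$ have value at least $\Psi(V,Z)-w$. The means of $\ell(\phi_0)$ and $\ell(\phi)$ differ by at least $\delta/3$. Apply Lemma 3 to each. ∎

Cotype enters only through the following standard consequence of its definition. Recall that the nuclear norm of a matrix is the sum of its singular values.

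**Lemma 5** *Let $z_i\in W^*$, let $u_k$ lie in the unit ball of $W$, and let $(\pi_k)$ be a probability vector. The matrix $M_{ki}=\sqrt{\pi_k}\,z_i(u_k)$ has nuclear norm at most $T(W)\,\mathbf E\|\sum_i\xi_iz_i\|$.*

**Proof:** The nuclear norm equals $\sum_{k,i}U_{ki}M_{ki}$ for some $U$ of operator norm at most 1. With $y_k=\sum_iU_{ki}z_i$, this is
$$\sum_k\sqrt{\pi_k}\,y_k(u_k)\le\Big(\sum_k\|y_k\|^2\Big)^{1/2}\le T(W)\,\mathbf E\Big\|\sum_i(U^\top\xi)_iz_i\Big\|.$$
The covariance of $U^\top\xi$ is at most $I$. Add an independent Gaussian vector to make it $I$, and apply Jensen's inequality. ∎

Next we construct the Gaussian vector used by the adversary. It has one component for each scale $h_n$ at which errors may be forced.

**Lemma 6** *Let $X$ be finite, let $1\le p\le2$, and suppose $\Lambda_p(\mathcal F)=1$. There exist a Euclidean norm $|\cdot|$ on $\mathbf R^X$ that is at most 1 on $\mathcal F$, a finite set $\mathcal I$ of positive integers, numbers $h_n>0$ with $\sum_{n\in\mathcal I}nh_n^p\le4$, and independent centered Gaussian functionals $Z_n(f)=\sum_x\zeta_{n,x}f(x)$, for $n\in\mathcal I$, such that*

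*(i) $\sum_nh_n^{-p}\,\mathbf EZ_n(f)^2\le C|f|^2$ for all $f\in\mathbf R^X$;*

*(ii) $\sum_x(\mathbf E\zeta_{n,x}^2)^{1/2}\le nh_n^{p-1}$ for each $n$;*

*(iii) $\mathbf E\max_{f\in\mathcal F}\sum_nZ_n(f)\ge2^{-10}/T(W)$.*

**Proof:** Choose $G\in\mathcal C(\mathcal F)$ with $N_p(G)=1$. Let $n$ range over the powers of 2 for which $h_n=b_n(G)$ is positive. By (1), the sum $\omega=\sum_nnh_n^p$ lies in $[1/2,4]$.

Let $\nu_n$ attain $b_n(G)$, and put $D_n=\mathrm{diag}(\sqrt{\nu_n})$. Let the columns of $U_n$ be $n$ leading orthonormal eigenvectors of $D_nGD_n$, and put $A_n=\sqrt n\,U_n^\top D_n$. Then
$$A_nGA_n^\top\succeq h_n^2I.\tag{4}$$

We claim that there are matrices $\Pi_n$ with
$$0\preceq\Pi_n\preceq I,\qquad\sum_nh_n^p\,\mathrm{tr}\,\Pi_n\ge\omega/4,\tag{5}$$
such that for all $G'\in\mathcal C(\mathcal F)$,
$$\sum_nh_n^{p-2}\,\mathrm{tr}(\Pi_nA_nG'A_n^\top)\le C.\tag{6}$$
The conditions (5) define a compact convex set, and the left side of (6) is bilinear. By the minimax theorem, it is enough to treat one $G'$ at a time.

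Put $h_n'=b_{\lceil n/2\rceil}(G')$. By (1), $\sum_nn(h_n')^p\le9$. The indices with $h_n'>36h_n$ therefore contribute at most $1/4\le\omega/2$ to $\omega$. For these indices take $\Pi_n=0$. For each of the others, eigenvalue number $\lceil n/2\rceil$ of $A_nG'A_n^\top$ is at most
$$n\lambda_{\lceil n/2\rceil}(G',\nu_n)\le2(h_n')^2\le2\cdot36^2h_n^2.$$
Let $\Pi_n$ project onto the span of the eigenvectors from that one onward, which has dimension at least $n/2$. Then (5) and (6) hold, proving the claim.

Let $P_n$ be the projection onto the eigenvectors of $\Pi_n$ with eigenvalue at least $1/8$, and let $m_n$ be its rank. Since $\mathrm{tr}\,\Pi_n\le m_n+n/8$, we have $\sum_nm_nh_n^p\ge\omega/8$. Let $\mathcal I=\{n:m_n\ge n/16\}$. Then
$$\sum_{n\in\mathcal I}nh_n^p\ge\omega/16\ge1/32.\tag{7}$$
With independent standard Gaussian vectors $\xi_n\in\mathbf R^n$, define
$$Z_n(f)=h_n^{p-1}\langle\xi_n,P_nA_nf\rangle .$$

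Since $P_n\preceq8\Pi_n$, applying (6) to $G'=ff^\top$ shows that the left side of (i) is bounded on $\mathcal F$ by an absolute constant. Divide this quadratic form by twice that constant and add a small positive definite form. This defines $|f|^2$ and gives (i).

The standard deviation of $\zeta_{n,x}$ is at most $h_n^{p-1}\sqrt{n\nu_n(x)}$ times the length of row $x$ of $U_n$. The squares of these lengths sum to $n$, so Cauchy–Schwarz gives (ii).

For (iii), write $G=\sum_k\pi_kf_kf_k^\top$, and form the matrix $M$ of Lemma 5 for the Gaussian functional $\sum_nZ_n$. By (4), $M$ stretches every vector in the range of $P_n$ by at least $h_n^p$. Its singular values therefore satisfy $s_j\ge h_n^p$ for $j\le m_n$. The intervals $(n/32,n/16]$ are disjoint, so by (7),
$$\sum_js_j=\int_0^\infty s_{\lceil y\rceil}\,dy\ge\sum_{n\in\mathcal I}\frac n{32}h_n^p\ge2^{-10}.$$
Lemma 5 now gives (iii). ∎

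These lemmas combine to give the lower bound.

**Theorem 7** *For $\mathcal F=\mathcal F(W,X)$ and $1\le p\le2$,*
$$\mathrm{opt}_p(\mathcal F)\ge c\,T(W)^{-p-2}\,\Gamma_p(\mathcal F).$$

**Proof:** By restricting the domain, scaling and using (2), we may assume that $X$ is finite and $\Lambda_p(\mathcal F)=1$. Apply Lemma 6, and use its Euclidean norm to identify functionals with vectors. Put $\kappa=2^{11}T(W)$, and for $J\subseteq\mathcal I$ put $Z_J=\kappa\sum_{n\in J}Z_n$.

Fix a learning algorithm. The adversary maintains the set $V$ of members of $\mathcal F$ consistent with its answers, together with a set $J$. Initially $V=\mathcal F$ and $J=\mathcal I$, so (iii) gives $\Psi(V,Z_J)\ge2-1/2$.

While $J$ is nonempty, let $n\in J$ have the largest $h_n$, and let $f^*=P_V(Z_J)$. By (i), the covariance of $Z_J$ is at most $wI$, where $w=C\kappa^2h_n^p$. There are two cases.

*Case 1: $\kappa\,\mathbf EZ_n(f^*)\le nh_n^p/8$.* The adversary deletes $n$ from $J$. Using $f^*$ as a candidate in the new maximum shows that $\Psi$ falls by at most $nh_n^p/8$.

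*Case 2: $\kappa\,\mathbf EZ_n(f^*)>nh_n^p/8$.* By (ii), there is an $x$ for which the standardized variable $\gamma=\zeta_{n,x}/(\mathbf E\zeta_{n,x}^2)^{1/2}$ satisfies
$$\mathbf E[\gamma f^*(x)]\ge h_n/(8\kappa).$$
The adversary presents $x$ and applies Lemma 4 with $\ell(f)=f(x)$. It answers with whichever of $y_0,y_1$ is farther from the prediction. The error is at least $h_n/(48\kappa)$, and $\Psi$ falls by at most $C\kappa^2h_n^p$.

Once $x$ has been presented, $f(x)$ is constant on $V$, so $x$ is never chosen again. The process therefore ends, with $V$ nonempty, $J$ empty and $\Psi\le0$.

The steps of Case 1 lower $\Psi$ by at most $1/2$ in total, so the trials lower it by at least 1. On each trial, the $p$th power of the error is at least $c\kappa^{-p-2}$ times the decrease in $\Psi$. Any member of the final $V$ serves as the target. ∎

## 3 Matching positive results

In this section $1\le p<2$ and $r=2p/(2-p)$, so that $r\ge2$ and $1/p=1/2+1/r$. The first lemma is the Hilbert space form of the analysis in [13, 15].

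**Lemma 8** *For every kernel $K$,*
$$L_p(\mathrm{MININT}_K,\mathcal B_K)=\mathrm{opt}_p(\mathcal B_K)=\sup_\sigma\Big(\sum_td_t(K,\sigma)^r\Big)^{p/r}.$$
*For squared errors, the first two quantities equal $\sup_xK(x,x)$.*

**Proof:** Let $\psi_t$ be the vectors obtained from the $k_{x_t}$ by Gram–Schmidt, with $\psi_t=0$ when $d_t=0$. If the target is given by $v$, the algorithm uses the projection of $v$ onto the span of the earlier $k_{x_s}$. Its error is therefore $d_ta_t$, where $a_t=|\langle v,\psi_t\rangle|$ and $\sum_ta_t^2\le1$.

Conversely, given any such $a_t$, an adversary can take $v=\sum_t\pm a_t\psi_t$ and choose the $t$th sign after seeing $\hat y_t$. This forces an error of at least $d_ta_t$. Maximize $\sum_t(d_ta_t)^p$ using Hölder's inequality. ∎

The next theorem makes no assumption about $W$.

**Theorem 9** *If $\mathcal F=\mathcal F(W,X)$ and $\Gamma_p(\mathcal F)<\infty$, there is a kernel $K$ with $\mathcal F\subseteq\mathcal B_K$ and*
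$$\mathrm{opt}_p(\mathcal B_K)\le C(2-p)^{-p/2}\,\Gamma_p(\mathcal F).$$

**Proof:** By scaling, it suffices to prove the bound $C(2-p)^{-p/2}$ when $\Gamma_p(\mathcal F)\le1$. Put $a=\sqrt{2/(2-p)}$, and suppose first that $X$ is finite.

Let $\mathcal Q$ be the set of positive definite matrices $Q$ such that $\sum_td_t(Q^{-1},\sigma)^r\le(6a)^r$ for every sequence $\sigma$ of distinct points. We have
$$d_t(Q^{-1},\sigma)^{-2}=\min\{f^\top Qf:\ f(x_t)=1,\ f(x_s)=0\text{ for }s<t\}.\tag{8}$$
This is concave in $Q$, so $d_t^r$ is convex in $Q$, and $\mathcal Q$ is convex.

We claim that for each $G\in\mathcal C(\mathcal F)$, some $Q\in\mathcal Q$ has $\mathrm{tr}(QG)\le1$. Let $d_1\ge d_2\ge\cdots$ be the nonzero distances along the greedy sequence for $G$, so that $\sum_td_t^p\le1$. Gram–Schmidt along this sequence gives functions $v_t$ on $X$ with
$$G=\sum_tv_tv_t^\top,\qquad R_t(x):=\sum_{s\ge t}v_s(x)^2\le d_t^2\quad\text{for all }x.$$
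Let $K_G=\sum_td_t^{-p}v_tv_t^\top$. For every $x$ and $t$,
$$\sum_{s\ge t}d_s^{-p}v_s(x)^2\le\sum_{s\ge t}\int_{R_{s+1}(x)}^{R_s(x)}y^{-p/2}\,dy\le a^2d_t^{2-p}.$$
Thus Lemma 1(b) applies to $K_G$ with $\rho_t=ad_t^{p/r}$, and it gives $N_r(K_G)\le(2a)^r$. Since $2e<6$ and $N_r$ is continuous, Lemma 1(a) shows that $Q=(K_G+\epsilon I)^{-1}$ belongs to $\mathcal Q$ for small $\epsilon$. Also $v_tv_t^\top\preceq d_t^pQ^{-1}$, so
$$\mathrm{tr}(QG)=\sum_tv_t^\top Qv_t\le\sum_td_t^p\le1.$$
This proves the claim.

Since $\mathcal C(\mathcal F)$ is compact and convex, the minimax theorem yields a single $Q\in\mathcal Q$ with $f^\top Qf\le4$ on $\mathcal F$. The kernel $K=4Q^{-1}$ then satisfies $\mathcal F\subseteq\mathcal B_K$, and $\sum_td_t(K,\sigma)^r\le(12a)^r$ for every $\sigma$. Lemma 8 finishes the finite case.

For general $X$, take such a kernel $K_S$ for each finite $S\subseteq X$, and extend it by zero. By Lemma 1(b), $N_r(K_S)\le(24a)^r$. The entries of these kernels are uniformly bounded, so as $S$ increases they have a pointwise cluster point $K$. It is a kernel, and $ff^\top\preceq K$ for all $f\in\mathcal F$. Each $b_n$ is a supremum of continuous functions of finitely many entries, so $N_r(K)\le(24a)^r$. Apply Lemmas 1(a) and 8. ∎

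Theorems 7 and 9, together with Lemma 8, give our main result.

**Theorem 10** *Let $T(W)<\infty$, $1\le p<2$ and $\mathcal F=\mathcal F(W,X)$. Then*
$$c\,T(W)^{-p-2}\,\Gamma_p(\mathcal F)\le\mathrm{opt}_p(\mathcal F)\le C(2-p)^{-p/2}\,\Gamma_p(\mathcal F).$$
*If these quantities are finite, there is a kernel $K$ with $\mathcal F\subseteq\mathcal B_K$ and*
$$L_p(\mathrm{MININT}_K,\mathcal F)\le\mathrm{opt}_p(\mathcal B_K)\le\frac{C\,T(W)^{p+2}}{(2-p)^{p/2}}\,\mathrm{opt}_p(\mathcal F).$$

For $q$-norms, the algorithm can be put in a more explicit form. We use the sign rounding of Grothendieck and Nesterov [22, 24].

**Lemma 11** *Let $Y$ be a positive semidefinite matrix with $\|(\sqrt{Y_{ii}})_i\|_q\le1$. There is a finitely-valued random vector $u$ with $\|u\|_q\le1$ and $\mathbf Euu^\top\succeq(2/\pi)Y$.*

**Proof:** Let $Z$ be centered Gaussian with covariance $Y$, and put $u_i=\sqrt{Y_{ii}}\,\mathrm{sign}\,Z_i$. Then $\mathbf EuZ^\top=\sqrt{2/\pi}\,Y$. Hence $\mathbf Euu^\top-(2/\pi)Y$ is the covariance of $u-\sqrt{2/\pi}\,Z$. ∎

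**Corollary 12** *Let $W=\ell_q^D$ with $2\le q\le\infty$, and let $X$ be finite. There are weights $\mu_i>0$ such that predicting with the consistent $u$ of least $\sum_i\mu_iu_i^2$ has worst-case loss at most $C(2-p)^{-p/2}\,\mathrm{opt}_p(\mathcal F(W,X))$.*

**Proof:** Take the positive definite $K$ constructed in Theorem 9. Write $f_u$ for the function given by $u$, and let $u^\top Qu=f_u^\top K^{-1}f_u$. This form is at most 1 on the unit ball of $W$.

There is a nonnegative diagonal form that dominates $Q$ and is at most $\pi/2$ on the unit ball. Otherwise, separating the compact convex set of diagonal forms with this bound from $\{Q':Q'\succeq Q\}$ would give a $Y$ as in Lemma 11 with $\mathrm{tr}(QY)>\pi/2$. That lemma would then give $\mathbf Eu^\top Qu>1$.

Increase the diagonal entries slightly to obtain positive $\mu_i$. The Hilbert ball $\{f_u:\sum_i\mu_iu_i^2\le2\}$ lies between $\mathcal F$ and $\sqrt2\,\mathcal B_K$. By Lemma 8, the stated algorithm is optimal for this ball. ∎

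In particular, consider $\mathcal F_q$ for $q\ge2$, restricted to any finite subset of $[0,1]$. There is one coordinate $u_i$ for each gap between consecutive points, and changing its weight amounts to changing the length of the gap. So the linear interpolation algorithm of [15], applied after an increasing change of variable, is optimal to within a factor depending only on $p$.

## 4 More general norms

We now show that the hypothesis of Theorem 10 cannot be weakened.

**Theorem 13** *Let $1\le p<2$. Suppose that for every finite $X\subseteq W^*$ there is a kernel $K$ with $\mathcal F(W,X)\subseteq\mathcal B_K$ and $\mathrm{opt}_p(\mathcal B_K)\le B\,\mathrm{opt}_p(\mathcal F(W,X))$. Then*
$$T(W)\le\sqrt{\pi/2}\,(6B)^{1/(2-p)}.$$

**Proof:** Choose $w_1,\dots,w_k\in W^*$, not all zero. After an orthogonal change of coordinates, $\sum_j\xi_jw_j$ has the law of $\sum_{i\le n}\xi_iz_i$, with the $z_i$ linearly independent. Let $V\subseteq\mathbf R^n$ be the closure of $\{(z_i(u))_i:\|u\|\le1\}$. Let $M$ maximize $\mathrm{tr}\,M^{1/2}$ over the convex hull of $\{vv^\top:v\in V\}$.

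We have $\mathrm{tr}\,M^{1/2}\ge(\sum_j\|w_j\|^2)^{1/2}$. To see this, let $u_j$ nearly norm $w_j$, and give it probability $\pi_j$ proportional to $\|w_j\|^2$. The resulting value of the objective is the nuclear norm of the matrix $(\sqrt{\pi_l}\,w_j(u_l))_{l,j}$, which is at least its trace.

The matrix $M$ is nonsingular. Otherwise, mixing in $\epsilon$ times a positive definite member of the hull would gain order $\sqrt\epsilon$ and lose order $\epsilon$. After rotating and scaling, we may assume that $M=\mathrm{diag}(s_i^2)$, with $s_i>0$ and $\sum_is_i=1$. Differentiating in the direction $vv^\top-M$ gives
$$\sum_iv_i^2/s_i\le1\qquad(v\in V).\tag{9}$$

Let $\eta=\mathbf E\|\sum_i\varepsilon_iz_i\|$, where the $\varepsilon_i$ are independent random signs. By Jensen's inequality, $\eta\le\sqrt{\pi/2}\,\mathbf E\|\sum_i\xi_iz_i\|$. It therefore suffices to prove that $6B\eta^{2-p}\ge1$.

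Let $X$ consist of the points $x_i=s_i^{1/p-1}z_i$, and let $\mathcal F=\mathcal F(W,X)$. If $\mathcal F\subseteq\mathcal B_K$, then $K$ is nonsingular. Averaging $f^\top K^{-1}f\le1$ over the distribution that defines $M$ gives $\sum_is_i^{2/p}(K^{-1})_{ii}\le1$. By (8), $(K^{-1})_{ii}\ge d_i^{-2}$ for the sequence $x_1,\dots,x_n$. The adversary of Lemma 8 may thus take $a_i=s_i^{1/p}/d_i$, which shows that
$$\mathrm{opt}_p(\mathcal B_K)\ge1 .$$

To learn $\mathcal F$, we adapt the minimax predictor for static experts [6]. Repeated inputs cost nothing. Write $f(x_i)=s_i^{1/p}y_i$, so that $z_i(u)=s_iy_i$. By (9), $\sum_is_iy_i^2\le1$.

The learner assigns a sign $\varepsilon_i$ to each point after it has appeared. Let $H$ be the expectation of $\|\sum_i\varepsilon_iz_i\|$ over the signs not yet assigned. When $x_i$ appears, define $\tilde y_i$ so that setting $\varepsilon_i=\pm1$ would change $H$ by $\pm s_i\tilde y_i$. After the label is revealed, set $\varepsilon_i$ to the sign of $y_i-\tilde y_i$, breaking ties arbitrarily. Initially $H=\eta$, and at the end $H\ge\sum\varepsilon_is_iy_i$, where sums now run over the points that appeared. Hence
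$$\sum s_i|y_i-\tilde y_i|\le\eta .$$

The learner predicts $s_i^{1/p}\bar y_i$, where $\bar y_i$ is $\tilde y_i$ clipped to $[-1/\eta,1/\eta]$. Comparing both $y_i$ and $\bar y_i$ with the clipped value of $y_i$ gives
$$|y_i-\bar y_i|^p\le2^{p-1}\big((2/\eta)^{p-1}|y_i-\tilde y_i|+\eta^{2-p}y_i^2\big).$$
Multiplying by $s_i$ and summing, we obtain $\mathrm{opt}_p(\mathcal F)\le6\eta^{2-p}$, as required. ∎

**Corollary 14** *Fix $p\in[1,2)$. The following are equivalent.*

*(a) $W^*$ has cotype 2.*

*(b) The quantities $\mathrm{opt}_p$ and $\Gamma_p$ agree on all the classes $\mathcal F(W,X)$, to within a factor independent of $X$.*

*(c) Every class $\mathcal F(W,X)$ with finite $\mathrm{opt}_p$ lies in a Hilbert ball whose $\mathrm{opt}_p$ is larger by at most a factor independent of $X$.*

**Proof:** Theorem 10 gives (a)⇒(b), Theorem 9 gives (b)⇒(c), and Theorem 13 gives (c)⇒(a). ∎

For $W=L_q[0,1]$, these conditions hold exactly when $q\ge2$.

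## 5 Squared errors

Theorem 7 includes $p=2$, but the constant in Theorem 9 grows without bound as $p\to2$. We first show that, for $q$-norms, the formula for the optimal error nevertheless holds at $p=2$. We need to know how $N_2$ behaves under addition.

**Lemma 15** *Let $X$ be finite.*

*(a) If $G\preceq2(G'+G'')$, then $N_2(G)\le8(N_2(G')+N_2(G''))$.*

*(b) If $G=G_1+\cdots+G_M$, then $\sum_lN_2(G_l)\le C\log^2(2M)\,N_2(G)$.*

**Proof:** Part (a) follows from Weyl's inequality, which gives $\lambda_{2n-1}(G,\nu)\le2\lambda_n(G',\nu)+2\lambda_n(G'',\nu)$.

For (b), fix a power of two, $n$. Let $\nu_l$ attain $\beta_l=b_n(G_l)$, and assume that the $\beta_l$ are not all zero. Put $\pi_l=\beta_l^2/\sum_j\beta_j^2$ and $\nu=\sum_l\pi_l\nu_l$. Represent $G_l$ by vectors $g^l_x$ in a Euclidean space $H_l$, so that $G$ is represented by $g_x=\bigoplus_lg_x^l$.

Let $R:\bigoplus_lH_l\to\bigoplus_lL_2(\nu_l)$ send $v$ to the functions $x\mapsto\sqrt{\pi_l}\langle v,g_x\rangle$. The singular values of $R$ are the numbers $\sqrt{\lambda_i(G,\nu)}$. Its $l$th diagonal block has $n$th singular value $\beta_l\sqrt{\pi_l/n}$.

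Subtract from $R$ its best approximation of rank at most $k=\lfloor n/2\rfloor$. The first $n-k$ singular values of the $l$th diagonal block are still at least $\beta_l\sqrt{\pi_l/n}$. Testing against the corresponding singular vectors in all the blocks, Ky Fan's maximum principle gives
$$\frac{\sqrt n}2\Big(\sum_l\beta_l^2\Big)^{1/2}\le\sum_{n/2<i\le Mn}\sqrt{\lambda_i(G,\nu)}\le\sum_{n/2<i\le Mn}\frac{b_i(G)}{\sqrt i}.$$
By Cauchy–Schwarz,
$$n\sum_lb_n(G_l)^2\le C\log(2M)\sum_{n/2<i\le Mn}b_i(G)^2 .$$
Sum over $n$ and apply (1), noting that each $i$ occurs for $O(\log 2M)$ values of $n$. ∎

**Theorem 16** *Let $2\le q\le\infty$, let $q'$ be the conjugate exponent, and let $\mathcal F=\mathcal F(L_q,X)$ with $X\subseteq L_{q'}$. Then*
$$c\,\Gamma_2(\mathcal F)\le\mathrm{opt}_2(\mathcal F)\le C\,\Gamma_2(\mathcal F).$$

**Proof:** The lower bound is Theorem 7. For the upper bound, we start with a standard reduction to trees (compare [1, 12]).

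Consider finite binary trees in which each internal node carries a point of $X$, and its two outgoing edges carry distinct labels $y,y'$. The *value* of a tree is the expected sum of $(y-y')^2/4$ along a path chosen by fair coin flips. For $V\subseteq\mathcal F$, let $\tau(V)$ be the supremum of the values of the trees all of whose paths are consistent with members of $V$.

Suppose $\tau(\mathcal F)<\infty$, and let $V$ be the set of functions consistent with the past. Given $x$, put $\rho(y)=\tau(V)-\tau(\{f\in V:f(x)=y\})$ for each possible label $y$. Joining two trees at a new root shows that $(y-y')^2\le2\rho(y)+2\rho(y')$. The closed intervals with centers $y$ and radii $\sqrt{2\rho(y)}$ therefore meet pairwise, and so have a common point. Predicting that point on every trial gives
$$\mathrm{opt}_2(\mathcal F)\le2\tau(\mathcal F).$$

By (2), it remains to bound the value of a single tree by $C\Lambda_2(\mathcal F)$. We may restrict $X$ to the points of the tree. The step functions on a suitable finite family of disjoint sets then give a class $\mathcal F'$ with $\mathcal F'\subseteq\mathcal F\subseteq2\mathcal F'$. So we may also assume that $W=\ell_q^D$.

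For a matrix $A$ with $D$ rows, let $G_A(x,x')=x^\top AA^\top x'$, and let $S_i$ be the Euclidean length of row $i$. By Lemma 11,
$$N_2(G_A)\le(\pi/2)\,\|S\|_q^2\,\Lambda_2(\mathcal F).\tag{10}$$

Choose a consistent $u$ in the unit ball for each leaf. Let $\Delta_t$ be the martingale differences of $u$ with respect to the coin flips, and let $A$ be the random matrix with columns $\Delta_t$. Along any path, $x_s(\Delta_t)=0$ for $s<t$, and $|x_t(\Delta_t)|$ is half the gap between the two labels at $x_t$. Thus $d_t(G_A,\sigma)$ is at least this half-gap. By Lemma 1(a), the value of the tree is at most $e^2\,\mathbf EN_2(G_A)$.

Burkholder's inequality [5] gives $\mathbf ES_i^s\le C\,\mathbf E|u_i|^s$ for $2\le s\le4$. If $q\le4$, it follows that $\mathbf E\|S\|_q^2\le C$, and (10) finishes the proof.

If $q>4$, put $m_i=(\mathbf ES_i^4)^{1/4}$, so that $\|m\|_q\le C$. Let $\Theta$ be the supremum of $\mathbf EN_2(G_A)$ over *all* finitely-valued random matrices satisfying $\mathbf ES_i^4\le m_i^4$ for each $i$. It is finite, because $N_2(G)\le|X|\max_xG(x,x)$.

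Take such a matrix and an integer $M$. Write $A=A'+A''$, where $A'$ keeps the rows with $S_i^2\le\sqrt M\,m_i^2$ and $A''$ keeps the others. By (10),
$$N_2(G_{A'})\le C\sqrt M\,\Lambda_2(\mathcal F).$$

Row $i$ of $A''$ has expected squared length at most $m_i^2/\sqrt M$. Place $M$ independent copies of $A''$ side by side. The length of row $i$ of the resulting matrix has fourth moment at most $2Mm_i^4$, so the expected $N_2$ of its kernel is at most $\sqrt{2M}\,\Theta$. By Lemma 15(b),
$$M\,\mathbf EN_2(G_{A''})\le C\log^2(2M)\sqrt M\,\Theta .$$
Since $G_A\preceq2(G_{A'}+G_{A''})$, Lemma 15(a) now gives
$$\Theta\le C\sqrt M\,\Lambda_2(\mathcal F)+CM^{-1/2}\log^2(2M)\,\Theta .$$
Taking $M$ to be a large absolute constant yields $\Theta\le C\Lambda_2(\mathcal F)$. ∎

Finally, we determine the cost of passing to a Hilbert ball when errors are squared.

**Theorem 17** *If $\mathcal F=\mathcal F(W,X)$ and $|X|=m\ge2$, there is a kernel $K$ with $\mathcal F\subseteq\mathcal B_K$ and*
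$$\mathrm{opt}_2(\mathcal B_K)\le C\,T(W)^4(\log m)\,\mathrm{opt}_2(\mathcal F).$$

**Proof:** Apply Theorem 9 with $p=2-1/\log_2m$. At most $m$ of the $d_t$ are nonzero, so Hölder's inequality gives $\Gamma_p\le\sqrt2\,\Gamma_2^{p/2}$. By Lemma 8,
$$\mathrm{opt}_2(\mathcal B_K)\le\mathrm{opt}_p(\mathcal B_K)^{2/p}\le C(\log m)\,\Gamma_2(\mathcal F).$$
Now apply Theorem 7. ∎

The logarithm cannot be removed, so the restriction $p<2$ in Corollary 14 is necessary.

**Theorem 18** *For each $m=2^k$ with $k\ge1$, there is a class $\mathcal F=\mathcal F(W,X)$ with $|X|=m$, $T(W)\le\sqrt{\pi/2}$ and $\mathrm{opt}_2(\mathcal F)\le50$, such that every Hilbert ball containing $\mathcal F$ has $\mathrm{opt}_2\ge\log_2m$.*

**Proof:** Let $X=\{0,1\}^k$. For a string $v$ of length $j<k$, let $\chi_v(x)=2^{j/2}(-1)^{x_{j+1}}$ if $v$ is a prefix of $x$, and let $\chi_v(x)=0$ otherwise. These Haar functions are orthonormal under the uniform distribution. Let $\mathcal F$ consist of the functions $\sum_v2^{-|v|}u_v\chi_v$ for which
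$$\|u\|^2:=\sum_ja_j^2\le1,\qquad a_j=\max_{|v|=j}|u_v|.$$
The dual space is an $\ell_2$-sum of $\ell_1$ spaces. Jensen's inequality and the bound for $\ell_1$ therefore give $T(W)\le\sqrt{\pi/2}$.

Predict 0 on the first trial, at a cost of at most 2. Afterward, predict the value at an earlier point that shares the longest prefix with the input. This prefix has length $j<k$ on at most $2^j$ trials, and the error on each of them is at most $2\sum_{i\ge j}2^{-i/2}a_i$. The total loss is at most
$$2+4\sum_j\Big(\sum_{i\ge j}2^{-(i-j)/2}a_i\Big)^2\le2+\frac4{(1-2^{-1/2})^2}<50 .$$

Now suppose $\mathcal F\subseteq\mathcal B_K$, and let $\|\cdot\|_K$ be the Hilbert norm whose unit ball is $\mathcal B_K$. Every function $2^{-j}\sum_{|v|=j}\pm\chi_v$ belongs to $\mathcal F$. Averaging over the signs gives
$$\sum_{|v|=j}\|\chi_v\|_K^2\le4^j.$$
Put $\kappa_v=|\mathbf E_x\chi_v(x)k_x|$, with $x$ uniform. Then $1=\mathbf E_x\chi_v(x)^2\le\|\chi_v\|_K\,\kappa_v$. By Cauchy–Schwarz, $\sum_{|v|=j}\kappa_v^2\ge1$ for each $j$. Bessel's inequality gives $\mathbf E_xK(x,x)\ge\sum_v\kappa_v^2\ge k$, and Lemma 8 completes the proof. ∎
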